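\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Sad}{\Sigma_{\mathrm{ad}}}
\newcommand{\JV}{J^{\mathrm V}}
\newcommand{\JM}{J^{\mathrm{SM}}}
\newcommand{\WV}{W^{\mathrm V}}
\newcommand{\aV}{\alpha_{\mathrm V}}
\newcommand{\uW}{\underline W}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{A convex model tighter than the Voigt model and the approximation threshold of planar two-phase design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of compliance plus weighted volume in plane elasticity, for one loadcase and two phases with positive definite elasticity tensors. We formulate a semidefinite model in the first and second moments of the stress field. Its lower bound is never weaker than that of the Voigt model, and we express its worst-case ratio $\alpha_*$ in terms of the homogenized energy alone. The same number is the approximation threshold of the design problem. On polygonal domains with unary data and supports along entire boundary components, the optimal value can be approximated in polynomial time within every factor above $\alpha_*$, whereas approximation within any smaller factor is NP-hard. We have $\alpha_*>1$ exactly when the homogenized energy is nonconvex, in particular for all well-ordered isotropic phases. For distinct isotropic phases with a common Poisson ratio, $\alpha_*$ is strictly smaller than the worst-case ratio of the Voigt model at every finite contrast. The proofs combine Gaussian rounding of stress fields with design domains whose shape enforces a prescribed linear system.
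\end{abstract}

\section{Introduction}

Compliance minimization with two elastic phases is the basic problem of topology optimization. Homogenization makes it well posed, but does not make it convex. To assess how far a computed design is from the global optimum, one therefore needs a lower bound that can itself be computed globally.

Tyburec, Stingl and Ma \cite{TSM} arranged such bounds into a hierarchy of free material models for well-ordered isotropic phases. Their Hashin--Shtrikman (HS) model is exact for one loadcase, but nonconvex. They also proved that the convex hull of its admissible set is the Voigt set. Hence no convex pointwise constraint on the volume fraction and the elasticity tensor gives a better relaxation of the HS model than the Voigt model does.

This leaves two questions. Can a convex model in other variables have a better guarantee? How close to the optimum can any efficient method get? We answer both for one loadcase in the plane, with the volume entering the objective at a fixed price. Sections~\ref{s:bounds} and~\ref{s:global} review the earlier work, and Section~\ref{s:aims} states the contributions.

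\subsection{Energy Bounds and Convex Models}\label{s:bounds}

Kohn and Strang \cite{KS} identified the relaxation of optimal design problems with quasiconvexification. Allaire and Kohn computed the optimal energy bounds for two isotropic phases in the plane \cite{AK1} and used extremal microstructures to minimize a weighted sum of compliance and volume \cite{AK2}. The general theory is presented in \cite{Allaire}. For a solid mixed with void, the effective tensors were partly characterized in \cite{MBH}, and a complete description is given in \cite{Bogdan}. These results determine the local material law. They do not address the global minimization of the resulting nonconvex functional.

Replacing the optimal bound by the arithmetic mean of the phases gives the Voigt model. It is the convex variable-thickness-sheet problem \cite{RT,BS,TSM}.

\subsection{Global Bounds and Complexity}\label{s:global}

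Lagrange duality and semidefinite programming have been used to bound the performance of photonic designs \cite{AVB} and of topology-optimized designs \cite{DCS}. The moment--sum-of-squares hierarchy certifies global optima of frames and shells \cite{TZKH}. Our model belongs to this family of liftings, and our concern is its accuracy over all instances. On the negative side, truss design with discrete member sizes has long been known to be NP-hard \cite{YTB}. The problem considered here has no such discreteness, since all mixtures of the phases are available through homogenization.

We use several ideas from combinatorial optimization. Gaussian rounding goes back to Goemans and Williamson \cite{GW} and Nesterov \cite{Nesterov}, and rounding with a tunable scale appears in \cite{FL}. Raghavendra \cite{Rag} showed, under the Unique Games Conjecture, that a basic semidefinite program is optimal for constraint satisfaction. For certain geometric problems, Guruswami, Raghavendra, Saket and Wu \cite{GRSW} and Bri\"et, Regev and Saket \cite{BRS} obtained sharp NP-hardness from smooth label cover and the central limit theorem. The combinatorial part of our reduction follows them.

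The geometric part is related to the synthesis of prescribed responses by elastic networks \cite{CS,GMO}. In our setting the network is itself part of the design domain. It must therefore work however the phases are placed in it, and its cost must be negligible.

\subsection{Aims and Contributions}\label{s:aims}

We fix two positive definite plane elasticity tensors, not necessarily isotropic or ordered. Let $J^*$ be the infimum of single-loadcase compliance plus weighted volume, and let $\JV$ be its Voigt lower bound. The contributions are as follows.
\begin{enumerate}
\item We formulate a convex second-moment model with value $\JM$, where $\JV\le\JM\le J^*$. We prove that the supremum of $J^*/\JM$ over all domains and loads equals the constant $\alpha_*$ in \eqref{e:alpha}.
\item We prove that $\alpha_*$ is the approximation threshold for $J^*$ on polygonal domains with unary data and supports along entire boundary components. Every larger factor is achieved in polynomial time, and every smaller factor is NP-hard (Theorem~\ref{t:main}).
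\item We prove that $\alpha_*=1$ if and only if the homogenized energy is convex. For well-ordered isotropic phases, it follows that the HS model of \cite{TSM} has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$ (Corollary~\ref{c:hs}).
\item For distinct isotropic phases with a common Poisson ratio $\nu$, we prove that $\alpha_*$ is strictly below the worst-case ratio $\aV$ of the Voigt model (Theorem~\ref{t:voigt}). For $\nu=0.3$ and sufficiently weak contrast, $\alpha_*-1<0.56\,(\aV-1)$.
\end{enumerate}

Section~\ref{s:notation} fixes notation. Section~\ref{s:methods} develops the model, the rounding and the geometric construction. Section~\ref{s:results} proves the main theorems, and Section~\ref{s:concl} concludes. Appendix~\ref{s:app} contains the polynomial-time algorithm.

\section{Notation}\label{s:notation}

We write $\Sym$ for the symmetric $2\times2$ matrices with the Frobenius product $\langle\cdot,\cdot\rangle$, and identify $\Sym$ isometrically with $\R^3$. Elasticity tensors are self-adjoint maps on $\Sym$, and $\preceq$ is the Loewner order. The strain of a displacement $u$ is $e(u)=\frac12(\nabla u+\nabla u^{\mathsf T})$. The norm of $L^2(\Omega)$ is $\|\cdot\|$, and $\avg_Q$ is the mean over a set $Q$.

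A \emph{random stress} is a square-integrable random variable $X$ with values in $\Sym$. For $s\ge0$, we denote by $X^{(s)}$ a Gaussian random stress with the same mean as $X$ and $s^2$ times its covariance. The positive constants $c$ and $C$ may depend on the phases and the price, and may change from line to line.

\section{Methods}\label{s:methods}

Sections~\ref{s:cont}--\ref{s:round} introduce the convex model and prove its guarantee. Sections~\ref{s:qc}--\ref{s:label} supply the tools for showing that this guarantee cannot be improved.

\subsection{Continuum Formulation and Relaxation}\label{s:cont}

Fix elasticity tensors $E^+,E^-\succ0$ with inverses $S^\pm$, and a price $\lambda>0$. An \emph{instance} consists of a bounded connected Lipschitz domain $\Omega\subset\R^2$, a clamped part $\Gamma_{\mathrm D}\subset\partial\Omega$ of positive length, and a traction $f\in L^2(\Gamma_{\mathrm N};\R^2)$ on the remaining boundary. Let $\mathcal U_0$ be the space of $H^1$ displacements vanishing on $\Gamma_{\mathrm D}$. Put $\ell(u)=\int_{\Gamma_{\mathrm N}}f\cdot u$ and
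\[
\Sad=\Big\{\sigma\in L^2(\Omega;\Sym):\int_\Omega\langle\sigma,e(u)\rangle=\ell(u)\ \text{ for all }u\in\mathcal U_0\Big\}.
\]
A design is a measurable function $\chi:\Omega\to\{0,1\}$, with stiffness $\chi E^++(1-\chi)E^-$. Let $J^*$ be the infimum of its compliance plus $\lambda\int_\Omega\chi$. By the complementary-energy principle,
\[
J^*=\inf_{\sigma\in\Sad}\int_\Omega W_0(\sigma),\qquad
W_0(\tau)=\min\{\langle S^+\tau,\tau\rangle+\lambda,\ \langle S^-\tau,\tau\rangle\}.
\]
The \emph{homogenized energy} is
\begin{equation}\label{e:W}
W(\tau)=\inf_\phi\int_{(0,1)^2}W_0(\tau+\phi)
=\min\{\langle L^{-1}\tau,\tau\rangle+\lambda\rho:\ 0\le\rho\le1,\ L\in G_\rho\}.
\end{equation}
Here $\phi$ ranges over periodic, symmetric, divergence-free fields of mean zero, and $G_\rho$ is the $G$-closure at fraction $\rho$ of $E^+$. We use the following classical facts \cite{KS,Allaire,FM,BFL}.
\begin{itemize}
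\item[(F1)] $J^*=\min_{\sigma\in\Sad}\int_\Omega W(\sigma)$.
\item[(F2)] The integral of $W$ is lower semicontinuous along weakly convergent sequences of divergence-free $L^2$ fields.
\item[(F3)] If $\phi\in L^2(Q;\Sym)$ on a square $Q$ has a divergence-free extension by zero, then $\avg_QW(\tau+\phi)\ge W(\tau)$. Moreover, $W$ is convex along every direction $t\otimes t$, $t\in\R^2$.
\end{itemize}

The Voigt model is
\[
\JV=\min_{\sigma\in\Sad}\int_\Omega\WV(\sigma),\qquad
\WV(\tau)=\min_{0\le\rho\le1}\big\langle(\rho E^++(1-\rho)E^-)^{-1}\tau,\tau\big\rangle+\lambda\rho .
\]
The function $\WV$ is convex, and $\WV\le W\le W_0$. All three energies are minima of uniformly elliptic quadratic forms plus nonnegative constants. Hence each of them satisfies
\begin{equation}\label{e:growth}
c|\tau|^2\le W(\tau)\le C|\tau|^2,\qquad
W(\tau+\tau')\le(1+\epsilon)W(\tau)+C\epsilon^{-1}|\tau'|^2\quad(0<\epsilon\le1).
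\end{equation}

For computational statements we use \emph{polygonal instances}. In these, $\Omega$ is a Lipschitz polygon, possibly with holes, $\Gamma_{\mathrm D}$ is a union of components of $\partial\Omega$, and $f$ is constant on each edge. The vertices and the resultant forces on the edges are rational, with numerators and denominators written in unary. The phases and the price are not part of the input. To \emph{approximate $J^*$ within a factor $\alpha$} means to output a number $L$ with $L\le J^*\le\alpha L$.

\subsection{The Second-Moment Model}\label{s:model}

Consider the Hilbert space
\[
\mathcal H=\Big\{(t,\sigma)\in\R\times L^2(\Omega;\Sym):\int_\Omega\langle\sigma,e(u)\rangle=t\,\ell(u)\ \text{ for all }u\in\mathcal U_0\Big\}.
\]
A positive trace-class operator on $\mathcal H$ has the form $\mathcal M=\sum_l(t_l,\sigma_l)^{\otimes2}$. Its diagonal is the field of $4\times4$ matrices $M(x)=\sum_l(t_l,\sigma_l(x))^{\otimes2}$, which depends linearly on $\mathcal M$. The \emph{second-moment model} is the linear conic program
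\begin{equation}\label{e:model}
\begin{aligned}
\JM=\inf_{\mathcal M,Z^+,Z^-}\quad&\int_\Omega
\Big\langle\begin{pmatrix}\lambda&0\\0&S^+\end{pmatrix},Z^+\Big\rangle+
\Big\langle\begin{pmatrix}0&0\\0&S^-\end{pmatrix},Z^-\Big\rangle\,dx\\
\text{s.t.}\quad&Z^+(x)+Z^-(x)=M(x),\quad Z^\pm(x)\succeq0\quad\text{a.e.},\\
&\mathcal M\succeq0\text{ on }\mathcal H,\qquad M_{00}=1 .
\end{aligned}
\end{equation}
The corner entry $Z^+_{00}$ plays the role of the volume fraction.

The model has a probabilistic reading. For a feasible $\mathcal M$, put $m=\sum_lt_l\sigma_l$ and $\xi_l=\sigma_l-t_lm$. Then $m\in\Sad$, and the fields $\xi_l$ are in equilibrium with zero load. With independent standard normal variables $\gamma_l$, we obtain
\begin{equation}\label{e:field}
\sigma_s:=m+s\sum_l\gamma_l\xi_l\in\Sad\quad\text{almost surely, for every }s\ge0.
\end{equation}
For $s=1$, the second moment of $(1,\sigma_s)$ is $\mathcal M$. Thus the feasible operators are exactly the second moments of square-integrable random elements of $\{1\}\times\Sad$.

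For a random stress $Y$, let $\uW(Y)$ be the minimum of the integrand in \eqref{e:model} over all splittings of $\Ex(1,Y)^{\otimes2}$. Then
\begin{equation}\label{e:prob}
\JM=\inf\Big\{\int_\Omega\uW(\sigma(x))\,dx:\ \sigma\text{ is a square-integrable random element of }\Sad\Big\}.
\end{equation}

\begin{lemma}[Local cost of the model]\label{l:local}
The number $\uW(Y)$ is the infimum of $\Ex W_0(X)$ over all $X$ with the same mean and covariance as $Y$. For random stresses $Y,Y'$ on the same probability space and $0<\epsilon\le1$,
\begin{equation}\label{e:uWcont}
\uW(Y')\le(1+\epsilon)\uW(Y)+C\epsilon^{-1}\Ex|Y-Y'|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Given $X$, split $\Ex(1,X)^{\otimes2}$ according to the phase that attains the minimum in $W_0(X)$. This splitting costs $\Ex W_0(X)$.

Conversely, take any splitting. Moving it slightly towards $Z^+=Z^-$, we may assume $Z^\pm_{00}>0$. Then $Z^\pm/Z^\pm_{00}$ are moment matrices of Gaussian laws. Their mixture $X$ with weights $Z^\pm_{00}$ has the moments of $Y$, and $\Ex W_0(X)$ is at most the cost of the splitting.

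For \eqref{e:uWcont}, write $Y'=T(Y)+N$, where $T$ is affine and $N$ is centered and uncorrelated with $Y$. Given $X$ with the moments of $Y$, put $X'=T(X)+N'$, where $N'$ is an independent copy of $N$. The pairs $(X,X')$ and $(Y,Y')$ have the same first and second moments. Now apply \eqref{e:growth} to $W_0$.
\end{proof}

Applying \eqref{e:uWcont} to Gaussian variables shows that $\uW$ is a continuous function of the mean and the covariance.

\subsection{Gaussian Rounding}\label{s:round}

A solution of \eqref{e:model} yields a homogenized design: sample the field \eqref{e:field}, and use at each point the composite that is optimal for the sampled stress. We are free to choose the amplitude $s$, but it must be constant in $\Omega$ to preserve equilibrium. This leads to the constant
\begin{equation}\label{e:alpha}
\alpha_*=\sup\frac{\inf_{s\ge0}\sum_{i=1}^k\Ex W(X_i^{(s)})}{\sum_{i=1}^k\Ex W(X_i)} .
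\end{equation}
The supremum is over all finite families of random stresses that are not all zero. Deterministic stresses give the quotient $1$. The choice $s=0$ and Jensen's inequality for $\WV$ give the upper bound in
\[
1\le\alpha_*\le\aV:=\sup_{\tau\ne0}\frac{W(\tau)}{\WV(\tau)}<\infty .
\]
By rescaling the stress, neither constant depends on $\lambda$.

\begin{lemma}[Equivalent classes of families]\label{l:fam}
\leavevmode
\begin{itemize}
\item[(a)] The supremum in \eqref{e:alpha} is unchanged if sums are replaced by integrals over measurable families $(X_x)_{x\in\Omega}$ with integrable second moments. It is also unchanged if each $X_i$ is required to be uniformly distributed on a list of $k$ rational matrices.
\item[(b)] If $X$ takes finitely many values and $\eta>0$, there is $X'$ with the same mean such that $\Ex W_0(X')\le\Ex W(X)+\eta$ and $\Ex W(X'^{(s)})\ge\Ex W(X^{(s)})$ for all $s\ge0$.
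\end{itemize}
\end{lemma}

\begin{proof}
(a) After reparametrization, every family has the form $X_x=\sigma(x,\cdot)$ with $\sigma\in L^2((0,1)^2;\Sym)$. Expand $\sigma(x,y)=m(x)+\sum_l\xi_l(x)\varphi_l(y)$ in an orthonormal basis $1,\varphi_1,\varphi_2,\dots$. Then $X_x^{(s)}$ has the law of $m(x)+s\sum_l\gamma_l\xi_l(x)$. By \eqref{e:growth}, the quantity $\int\Ex W(X_x^{(s)})\,dx$ is jointly continuous in $(\sigma,s)$ and is at least $cs^2\|\sigma-m\|_{L^2}^2$. Hence the quotient is continuous at every $\sigma$ with $\sigma\ne m$. If $\sigma=m$, the quotient is $1$. Both claims follow, because rational step functions on $k\times k$ grids are dense.

(b) For each value $\tau$ of $X$, choose a trigonometric polynomial $\phi_\tau$ that attains the infimum in \eqref{e:W} up to $\eta$. Put $X'=X+\phi_X(y)$, with $y$ uniform in the period cell and independent of $X$. Each Fourier coefficient of $\phi_\tau$ is a multiple of some $t\otimes t$. By Parseval's identity, the covariance of $X'$ is that of $X$ plus a finite nonnegative combination of tensors $(t\otimes t)^{\otimes2}$. Thus $X'^{(s)}$ is obtained from $X^{(s)}$ by adding independent centered multiples of matrices $t\otimes t$. By (F3) and Jensen's inequality, no such addition decreases $\Ex W$.
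\end{proof}

\begin{proposition}[Guarantee of the second-moment model]\label{p:round}
Every instance satisfies
\[
\JV\le\JM\le J^*\le\alpha_*\JM .
\]
\end{proposition}

\begin{proof}
Lemma~\ref{l:local} and Jensen's inequality give $\uW(Y)\ge\WV(\Ex Y)$, which proves the first inequality. Deterministic fields in \eqref{e:prob} give the second.

For the third, take a feasible point of \eqref{e:model} with cost $J$. At an arbitrarily small change of cost, we may assume $Z^\pm_{00}>0$. Let $X_x$ be the Gaussian mixture from the proof of Lemma~\ref{l:local}, so that $\int_\Omega\Ex W(X_x)\,dx\le J$. The value $\sigma_s(x)$ of the field \eqref{e:field} has the law of $X_x^{(s)}$. By (F1) and Lemma~\ref{l:fam}(a),
\[
J^*\le\inf_{s\ge0}\Ex\int_\Omega W(\sigma_s)=\inf_{s\ge0}\int_\Omega\Ex W(X_x^{(s)})\,dx\le\alpha_*J.\qedhere
\]
\end{proof}

\subsection{Quasiconvexity with Finitely Many Test Fields}\label{s:qc}

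Property (F3) requires exact boundary tractions. We need a version in which only finitely many of their moments are controlled. On a square $Q$, let $\Pi_D$ be the orthogonal projection of $L^2(Q;\Sym)$ onto the strains of polynomial displacements of degree at most $D$.

\begin{lemma}[Approximate quasiconvexity]\label{l:qc}
Fix a square and $\epsilon>0$. There are $D\ge1$ and $C_\epsilon$ such that, on every translate and dilate $Q$ of this square, every divergence-free $\sigma\in L^2(Q;\Sym)$ with mean $\bar\sigma$ satisfies
\[
W(\bar\sigma)\le\avg_QW(\sigma)+\epsilon\avg_Q|\sigma|^2+C_\epsilon\avg_Q|\Pi_D(\sigma-\bar\sigma)|^2 .
\]
\end{lemma}

\begin{proof}
The statement is invariant under translation and dilation, so fix $Q$. Write $W(\tau;\lambda)$ to display the price, and set $W(\tau;\infty)=\langle S^-\tau,\tau\rangle$. This function is nondecreasing in $\lambda$. It is continuous on $\Sym\times[0,\infty]$, by \eqref{e:W} and because $G_\rho$ shrinks to $\{E^-\}$ as $\rho\to0$. Also $W(t\tau;\lambda)=t^2W(\tau;\lambda/t^2)$.

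Suppose that the inequality fails with $D=C_\epsilon=n$ for every $n$. After rescaling, we obtain counterexamples $\sigma_n$ with $\avg_Q|\sigma_n|^2=1$ and prices $\lambda_n$. Along a subsequence, $\sigma_n\rightharpoonup\sigma$ and $\lambda_n\to\lambda_\infty\in[0,\infty]$. The left-hand sides are bounded, so $\Pi_n(\sigma_n-\bar\sigma_n)\to0$. Hence $\sigma-\bar\sigma$ is orthogonal to all polynomial strains, and its extension by zero is divergence-free. If $\lambda'<\lambda_\infty$ or $\lambda'=0$, then (F2) and (F3) give
\[
\liminf_n\avg_QW(\sigma_n;\lambda_n)\ge\avg_QW(\sigma;\lambda')\ge W(\bar\sigma;\lambda').
\]
As $\lambda'\to\lambda_\infty$, the right-hand side tends to $\lim_nW(\bar\sigma_n;\lambda_n)$. This contradicts the assumed violation by $\epsilon$.
\end{proof}

\subsection{Realizing a Linear System by a Design Domain}\label{s:link}

The next theorem shows that the shape of the domain can impose arbitrary affine relations between the stresses in distant squares, at negligible cost.

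\begin{theorem}[Realization of linear systems]\label{t:link}
Fix $\epsilon\in(0,1)$ and $B\ge1$. Let $Az=b$ be a linear system with integer coefficients written in unary, whose first $3n$ unknowns are the entries of matrices $\tau_1(z),\dots,\tau_n(z)\in\Sym$. In polynomial time one can construct a polygonal instance and disjoint congruent squares $Q_1,\dots,Q_n\subset\Omega$, with union $Q$, such that:
\begin{itemize}
\item[(a)] If $Az=b$ and $|z|_\infty\le B$, then some $\sigma\in\Sad$ satisfies
$\|\sigma-\sum_j\tau_j(z)1_{Q_j}\|^2\le\epsilon|Q|$.
\item[(b)] If $\sigma\in\Sad$ and $\|\sigma\|^2\le B|Q|$, then some $z$ satisfies
\[
|Az-b|_\infty\le\epsilon,\qquad \frac1n\sum_{j=1}^nW(\tau_j(z))\le\frac1{|Q|}\int_\Omega W(\sigma)+\epsilon .
\]
\end{itemize}
\end{theorem}

The squares are loaded through toggles, which reduce the forces by a small factor $\theta$. A pin-jointed grid imposes the equations on the reduced forces, and therefore stores almost no energy. The pins are then replaced by necks of width $w$. A neck has compliance of order $\log(1/w)$ and bending stiffness of order $w^2$, so both can be made negligible with polynomial data.

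\begin{proof}
Let $K$ be an integer that exceeds the unary size of the system and a large constant depending on $\epsilon$ and $B$. Put $\theta=K^{-\beta}$ and $w=\theta^2$, where $\beta$ is a large absolute integer. In this proof, $P$ denotes quantities bounded by $CK^{\beta_0}$, with $\beta_0$ independent of $\beta$. Constants may depend on $B$.

\emph{Step 1: the framework.} A framework consists of nodes joined by straight bars. A force density $\phi$ in a bar $pp'$ exerts the force $\phi\,(p'-p)$ on $p$. Some nodes will be \emph{anchors}, where any reaction is allowed. Let
\[
Q_j=\{x:\ |x_1+10K-(20K+10)j|+|x_2|<10K\}.
\]
Divide each side of $Q_j$ into $K$ equal segments. The midpoint $y$ of a segment $I_y$ is called a \emph{port}. With the outer unit normal $n_y$, we have $|I_y|n_y=(\pm10,\pm10)$. We describe the framework in the upper half-plane. Put $H=10K+10$.

For each upper port $y$ and each sign, join $y$ to the node $y+(\pm1,2)$, and join this node to an anchor at $y+(\pm2,4-\theta)$. These two bars form a \emph{toggle}. From $y+(\pm1,2)$, run a vertical chain of unit bars up to height $H$. We call this chain a \emph{column}, and associate with it the force density $\phi_{y,\pm}$ in the toggle bar at $y$. For each unknown $z_l$, add a column on the line $x_1=-2l$, from height $-H$ to height $H$.

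The equations to be imposed are $Az=b$ and, for every upper port $y$ of $Q_j$,
\begin{equation}\label{e:port}
F_y:=\phi_{y,+}(1,2)+\phi_{y,-}(-1,2)=|I_y|\,\tau_j(z)n_y .
\end{equation}
Write them together as $\sum_l\hat A_{il}\hat z_l=\hat b_i$, $i=1,\dots,M$, where $l$ indexes the columns and $\hat z_l$ is the associated unknown. Continue column $l$ through nodes at the heights $H+i$, $1\le i\le M+1$, with horizontal offsets $o_{il}$ defined by
\[
o_{0l}=o_{1l}=0,\qquad o_{i+1,l}-2o_{il}+o_{i-1,l}=\eta\hat A_{il}.
\]
Here $1/\eta\le P$ is an integer so large that $|o_{il}|\le1/8$. The last node of each column is an anchor. At each height $H+i$ with $1\le i\le M$, join neighboring columns by horizontal bars. Load the leftmost node of this \emph{row} by the force $(-\theta\eta\hat b_i,0)$.

The lower half is constructed in the mirrored way, with the equations for the lower ports only. The framework has at most $P$ bars, and they meet only at nodes. Their lengths lie between absolute positive constants. The angles between adjacent bars and the distances between nonadjacent bars have absolute positive lower bounds. The same holds between bars and squares.

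Call a node \emph{free} if it is neither a port nor an anchor. Equilibrium at the free nodes has three consequences.
\begin{itemize}
\item The vertical force component is constant along each column.
\item The two bars of a toggle have the same force density, and its column carries the vertical force $\theta\phi_{y,\pm}$.
\item If column $l$ carries the vertical force $\theta\hat z_l$, then it exerts the horizontal force $\theta\eta\hat A_{il}\hat z_l$ on row $i$. Summation along that row gives the $i$-th equation.
\end{itemize}
Conversely, every solution of $Az=b$ with $|z|_\infty\le B$ determines force densities that satisfy \eqref{e:port} and balance all free nodes. The forces in the rows are obtained as partial sums. There are $O(nK)$ toggle bars, and all other bars carry forces with a factor $\theta$. Hence
\begin{equation}\label{e:forces}
\sum_{\text{bars}}\phi^2\le CnK+P\theta^2 .
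\end{equation}

The same summations give a stability statement. Suppose that some force densities balance every free node up to an error $r$. Let $\theta z_l$ be the vertical force near height zero in the column of $z_l$. Then
\begin{equation}\label{e:stab}
|Az-b|_\infty+\max_y\big|F_y-|I_y|\,\tau_j(z)n_y\big|\le Pr/\theta ,
\end{equation}
where $F_y$ is the force exerted by the two bars on the port $y$ of $Q_j$.

\emph{Step 2: the domain.} Replace each bar $pp'$ by the open rhombus with vertices $p$, $p'$ and $\frac12(p+p')\pm c_0(p'-p)^\perp$. For a small absolute rational $c_0$, the closures of the rhombi and of the squares meet only at nodes. At each node $p$, add the \emph{joint} $p+(-w,w)^2$. From the joint at each anchor and each loaded node, remove the hole
\[
p-(w/2,0)+[-w/10,w/10]^2 .
\]
No bar leaves these nodes in a direction close to $(-1,0)$, so the holes miss the rhombi. Let $\Omega$ be the union of the squares, rhombi and joints. The holes at the anchors are clamped. Each nodal load is spread uniformly over the boundary of its hole. This is a polygonal instance, and all numerators and denominators are polynomially bounded in $K$.

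\emph{Step 3: proof of (a).} Let $u\in\mathcal U_0$. Call a set $R$ a \emph{piece} if it is a rhombus, or the square inside $Q_j$ with a side $I_y$. Korn's inequality gives an infinitesimal rigid motion $r_R$ with $\|u-r_R\|_{H^1(R)}\le C\|e(u)\|_{L^2(R)}$. On the joint $D_p$ at $p$, it gives a rigid motion $r_p$ with
\[
w^{-1}\|u-r_p\|_{L^2(D_p)}+\|\nabla(u-r_p)\|_{L^2(D_p)}\le C\|e(u)\|_{L^2(D_p)} .
\]
Put $U_p=r_p(p)$. If $p$ is an end of the rhombus $R$, or the midpoint of the chosen side of the square $R$, then $R\cap D_p$ contains a disc of radius $cw$. The mean of a function over this disc is at most $C\sqrt{\log(1/w)}$ times its $H^1(R)$ norm. Comparing the means and the gradients of $r_p$ and $r_R$ on the disc gives
\[
|U_p-r_R(p)|\le C\sqrt{\log(1/w)}\,\|e(u)\|_{L^2(R\cup D_p)} .
\]
Together with the trace inequality, this bounds each of the following quantities by $C\sqrt{\log(1/w)}$ times the $L^2$ norm of $e(u)$ on the adjacent pieces and joints:
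\begin{itemize}
\item $(U_{p'}-U_p)\cdot(p'-p)$, for a bar $pp'$;
\item $U_y-\avg_{I_y}u$, for a port $y$;
\item $U_p$, for an anchor $p$;
\item the first component of the difference between $U_p$ and the mean of $u$ over the boundary of the hole, for a loaded node $p$.
\end{itemize}
The last bound uses that the center of the hole lies on the horizontal line through $p$.

Take the force densities associated with $z$ in Step 1. Let $f_p$ denote the load or the reaction at $p$. Nodal equilibrium gives
\[
\sum_{pp'}\phi_{pp'}(U_{p'}-U_p)\cdot(p'-p)=\sum_{p\text{ loaded or anchor}}f_p\cdot U_p-\sum_yF_y\cdot U_y .
\]
For $\hat\sigma=\sum_j\tau_j(z)1_{Q_j}$, the divergence theorem and \eqref{e:port} give $\int_\Omega\langle\hat\sigma,e(u)\rangle=\sum_yF_y\cdot\avg_{I_y}u$. The pieces and joints have bounded overlap. By the four bounds above, the Cauchy--Schwarz inequality and \eqref{e:forces},
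\[
\Big|\ell(u)-\int_\Omega\langle\hat\sigma,e(u)\rangle\Big|^2\le C\log(1/w)\,(nK+P\theta^2)\,\|e(u)\|^2 .
\]
The Riesz theorem now yields $\dist(\hat\sigma,\Sad)^2\le CnK\log K$. Since $|Q|=200nK^2$, this proves (a).

\emph{Step 4: proof of (b).} Let $\sigma\in\Sad$ with $\|\sigma\|^2\le B|Q|$, so that $\|\sigma\|\le P$. For a bar $pp'$ with rhombus $R$, define
\[
\phi_{pp'}=|p'-p|^{-2}\int_R\Tr\sigma .
\]
Choose polynomial displacements $v_j$ on the squares. Choose nodal vectors $U_p$ that vanish at the anchors and equal $v_j(y)$ at the ports of $Q_j$. On each rhombus, interpolate the two nodal vectors by a complex-affine map. Its strain is the identity matrix times $|p'-p|^{-2}(U_{p'}-U_p)\cdot(p'-p)$.

Use a cutoff between the radii $2w$ and $3w$ to replace the displacement by the constant $U_p$ near each node $p$. This defines $u\in\mathcal U_0$, and it increases the gradient by at most a constant factor. The discs have area $O(w^2)$, so testing equilibrium with $u$ gives
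\[
\sum_{pp'}\phi_{pp'}(U_{p'}-U_p)\cdot(p'-p)+\sum_j\int_{Q_j}\langle\sigma,e(v_j)\rangle
=\sum_{p\text{ loaded}}f_p\cdot U_p+O(Pw)\big(\max_p|U_p|+\max_j\|v_j\|_{C^1}\big).
\]
First move a single free node. This shows that the force densities balance every free node up to $Pw$. By \eqref{e:stab}, there is $z$ that satisfies $Az=b$ and all port equations up to $P\theta$.

Next take a single polynomial $v_j=v$ and keep the free nodes fixed. With $\tau_j=\tau_j(z)$, we obtain
\[
\int_{Q_j}\langle\sigma,e(v)\rangle=\sum_{y\in\partial Q_j}|I_y|\,\tau_jn_y\cdot v(y)+O(P\theta)\|v\|_{C^1}.
\]
The sum differs from $\int_{Q_j}\langle\tau_j,e(v)\rangle$ by at most $CK|\tau_j|\,\|\nabla v\|_\infty$.

Apply Lemma~\ref{l:qc} with $\epsilon'=\epsilon/(4B)$, and let $D$ be the resulting degree. After subtraction of a rigid motion, a polynomial $v$ of degree at most $D$ satisfies
\[
K^{-1}\|v\|_\infty+\|\nabla v\|_\infty\le C_D(\avg_{Q_j}|e(v)|^2)^{1/2}
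\]
on $Q_j$. Consequently,
\[
\big(\avg_{Q_j}|\Pi_D(\sigma-\tau_j)|^2\big)^{1/2}\le C_D\big(|\tau_j|/K+P\theta\big).
\]
Constants belong to the range of $\Pi_D$. Hence, with $\bar\sigma_j=\avg_{Q_j}\sigma$, the same bound holds for $|\bar\sigma_j-\tau_j|$ and for $\Pi_D(\sigma-\bar\sigma_j)$. For large $K$ it implies $|\tau_j|\le2|\bar\sigma_j|+1$. Lemma~\ref{l:qc} and \eqref{e:growth} then give
\[
W(\tau_j)\le\avg_{Q_j}W(\sigma)+2\epsilon'\big(1+\avg_{Q_j}|\sigma|^2\big).
\]
Averaging over $j$ and using $W\ge0$ proves (b).
\end{proof}

\subsection{Smooth Label Cover}\label{s:label}

A label cover instance consists of a regular graph with vertex set $V$ and, for every edge $e$ and endpoint $v$, a map $\pi_{ev}:\{1,\dots,q\}\to\{1,\dots,q'\}$. A labeling $(a_v)_{v\in V}$ satisfies the edge $e=vv'$ if $\pi_{ev}(a_v)=\pi_{ev'}(a_{v'})$. We use the following result of \cite{GRSW}, which builds on \cite{Khot}, in the form of \cite[Theorem~2.1]{BRS}.

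\begin{theorem}[Hardness of smooth label cover]\label{t:lc}
For every $\zeta>0$ there is an integer $t$ with the following property. For every $\zeta'>0$, there are $q,q'$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges (\emph{positive} instances) from instances in which every labeling satisfies less than a fraction $\zeta$ of them (\emph{negative} instances). The instances may be assumed to satisfy:
\begin{itemize}
\item[(i)] for every $v$ and $a\ne a'$, at most a fraction $\zeta'$ of the edges at $v$ have $\pi_{ev}(a)=\pi_{ev}(a')$;
\item[(ii)] every preimage $\pi_{ev}^{-1}(r)$ has at most $t$ elements;
\item[(iii)] every set of $\eta|V|$ vertices spans at least a fraction $\eta^2/2$ of the edges.
\end{itemize}
\end{theorem}

For vectors $x_v\in\R^q$, consider the \emph{edge equations}
\begin{equation}\label{e:edge}
\sum_{a\in\pi_{ev}^{-1}(r)}x_{va}=\sum_{a\in\pi_{ev'}^{-1}(r)}x_{v'a}\qquad(e=vv',\ 1\le r\le q').
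\end{equation}
The indicator vectors of a labeling that satisfies all edges solve them. The next lemma is the decoding argument of \cite[Section~3.3]{BRS}, with an allowance for small residuals.

\begin{lemma}[Decoding]\label{l:dec}
Let $\beta,\eta\in(0,1)$ and $R\ge1$. One can choose $\zeta,\zeta'$ so that the following holds for every negative instance. If \eqref{e:edge} holds up to errors $\beta/4$, then the set $V_0=\{v:|x_v|_2\le R,\ |x_v|_\infty\ge\beta\}$ has fewer than $\eta|V|$ elements.
\end{lemma}

\begin{proof}
Put $N=16R^2/\beta^2$ and $\zeta=\eta^2/(4N^2)$. Take the corresponding $t$, and put $\zeta'=\eta^2/(4t^4N^2)$. Suppose that $|V_0|\ge\eta|V|$. For $v\in V_0$, let
\[
L_v=\{a:|x_{va}|\ge\beta/4\},\qquad L'_v=\{a:|x_{va}|\ge\beta/(4t)\}.
\]
These sets have at most $N$ and $t^2N$ elements, respectively. By (i) and (iii), at least a fraction $\eta^2/4$ of the edges $e=vv'$ have both ends in $V_0$ and have $\pi_{ev}$, $\pi_{ev'}$ injective on $L'_v$, $L'_{v'}$.

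On such an edge, choose $a$ with $|x_{va}|\ge\beta$ and put $r=\pi_{ev}(a)$. By (ii), the left-hand side of \eqref{e:edge} has modulus at least $3\beta/4$. The right-hand side therefore has modulus at least $\beta/2$. It contains at most one term from $L'_{v'}$, and the other terms contribute at most $\beta/4$. Hence $r\in\pi_{ev'}(L_{v'})$.

Now label the vertices of $V_0$ independently and uniformly from the sets $L_v$. The expected fraction of satisfied edges is at least $\zeta$, a contradiction.
\end{proof}

\section{Results}\label{s:results}

We first identify $\alpha_*$ both as the worst-case ratio of the model and as the approximation threshold. We then compare it with the worst-case ratio of the Voigt model. Ratios are taken over instances with nonzero load.

\subsection{The Approximation Threshold}

\begin{theorem}[Worst-case ratio and approximation threshold]\label{t:main}
Let $E^+,E^-\succ0$ be plane elasticity tensors, let $\lambda>0$, and consider the single-loadcase problem of Section~\ref{s:cont}.
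\begin{itemize}
\item[(i)] The supremum of $J^*/\JM$ is $\alpha_*$, and the supremum of $J^*/\JV$ is $\aV$. Both are approached by polygonal instances.
\item[(ii)] For every $\alpha>\alpha_*$, the value $J^*$ of a polygonal instance can be approximated within the factor $\alpha$ in polynomial time.
\item[(iii)] For every $\alpha$ with $1\le\alpha<\alpha_*$, this approximation problem is NP-hard.
\item[(iv)] We have $\alpha_*=1$ if and only if $W$ is convex.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) is proved in Appendix~\ref{s:app}. Parts (iii) and (i) use a common construction. Let $m_i,\xi_{il}\in\Sym$ be rational for $1\le i,l\le k$, with $\sum_l\xi_{il}=0$ for each $i$. For $x\in\R^q$ and $\omega\in\{1,\dots,k\}^q$, put
\begin{equation}\label{e:test}
\tau_{i\omega}(x)=m_i+\sum_{a=1}^qx_a\,\xi_{i\omega_a},\qquad
F(x)=k^{-q-1}\sum_{i,\omega}W(\tau_{i\omega}(x)).
\end{equation}
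For uniformly random $\omega$, the summands in $\tau_{i\omega}(x)$ are independent and centered. Hence
\begin{equation}\label{e:coerc}
F(x)\ge c\,|x|_2^2\;k^{-2}\sum_{i,l}|\xi_{il}|^2 .
\end{equation}

\emph{Proof of (iii).} By Lemma~\ref{l:fam}(a), we can choose the data so that the variables $X_i$, uniform on the lists $(m_i+\xi_{il})_l$, satisfy
\[
F_1:=\inf_{s\ge0}\frac1k\sum_i\Ex W(X_i^{(s)})>\alpha F_0,\qquad F_0:=\frac1k\sum_i\Ex W(X_i).
\]
In particular, not all $\xi_{il}$ vanish. If $x$ is a standard basis vector, then $F(x)=F_0$. Fix $\eta>0$ so small that $(1-\eta)(F_1-\eta)>\alpha F_0$. By \eqref{e:coerc}, there is $R\ge1$ such that $F(x)\ge F_1$ for $|x|_2>R$. There is also $\beta\in(0,1)$, independent of $q$, such that
\begin{equation}\label{e:clt}
F(x)\ge F_1-\eta\qquad\text{if }|x|_2\le R\text{ and }|x|_\infty<\beta .
\end{equation}
Indeed, along any sequence with $|x|_\infty\to0$ and $|x|_2\to s$, Lindeberg's theorem shows that $\tau_{i\omega}(x)$ converges in law to $X_i^{(s)}$. The fourth moments are bounded, so the expectations of $W$ converge as well.

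Choose the label cover parameters by Lemma~\ref{l:dec}. Given a label cover instance, form a linear system with unknowns $x_v$ and $\tau_{vi\omega}$. It consists of the edge equations and the equations $\tau_{vi\omega}=\tau_{i\omega}(x_v)$. Since $k$, $q$ and $q'$ are constants, the system has polynomial unary size after denominators are cleared. Apply Theorem~\ref{t:link}, with one square for each triple $(v,i,\omega)$, a large constant $B$ and a small constant $\epsilon\le\beta/4$.

For a positive instance, take the indicator vectors of a satisfying labeling. Theorem~\ref{t:link}(a), (F1) and \eqref{e:growth} give
\[
J^*/|Q|\le F_0+C\sqrt\epsilon .
\]
For a negative instance, suppose that $J^*\le F_1|Q|$. Then the minimizer in (F1) satisfies $\|\sigma\|^2\le B|Q|$. Theorem~\ref{t:link}(b) and \eqref{e:growth} give vectors $x_v$ that solve \eqref{e:edge} up to $\beta/4$ and satisfy
\[
\frac1{|V|}\sum_vF(x_v)\le J^*/|Q|+C\epsilon .
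\]
By Lemma~\ref{l:dec}, the choice of $R$ and \eqref{e:clt}, we have $F(x_v)\ge F_1-\eta$ for at least $(1-\eta)|V|$ vertices. Thus every negative instance satisfies
\[
J^*/|Q|\ge(1-\eta)(F_1-\eta)-C\epsilon .
\]
For small $\epsilon$, the two bounds differ by a factor larger than $\alpha$. An $\alpha$-approximation therefore distinguishes positive from negative instances.

\emph{Proof of (i).} The upper bounds follow from Proposition~\ref{p:round}, and from (F1) with $W\le\aV\WV$. For the lower bound in the Voigt model, apply Theorem~\ref{t:link} to the system $\tau_1=\tau$, where $\tau\ne0$ is rational. As $\epsilon\to0$, we get $J^*/|Q|\to W(\tau)$ and $\limsup\JV/|Q|\le\WV(\tau)$.

For the second-moment model, let $1\le\alpha<\alpha_*$; there is nothing to prove if $\alpha_*=1$. By Lemmas~\ref{l:fam} and~\ref{l:local}, there are random stresses $X_i$, with rational means $m_i$ and covariances $C_i$, such that
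\[
F_1:=\inf_{s\ge0}\frac1k\sum_i\Ex W(X_i^{(s)})>\alpha F_0,\qquad F_0:=\frac1k\sum_i\uW(X_i).
\]
Not all $C_i$ vanish. Choose centered rational lists $(\xi_{il})_l$ whose uniform laws are within $\eta$ of the centered Gaussian laws with covariances $C_i$, in quadratic Wasserstein distance. By repeating entries, we may assume that both indices have the same range $k$.

Coupling the summands independently shows that $\tau_{i\omega}(x)$ is within $\eta|x|_2$ of $X_i^{(|x|_2)}$ in this distance. Together with \eqref{e:coerc}, this gives $\inf_xF(x)\ge F_1-o(1)$ as $\eta\to0$, uniformly in $q$. Apply Theorem~\ref{t:link} to the equations $\tau_{i\omega}=\tau_{i\omega}(x)$, with one unconstrained vector $x$. As above, part (b) gives $J^*/|Q|\ge F_1-o(1)$ when $\eta$ and then $\epsilon$ are small.

On the other hand, let $x$ be uniformly distributed on the standard basis vectors and their negatives. For fixed $(i,\omega)$, the random stress $\tau_{i\omega}(x)$ has mean $m_i$ and covariance $q^{-1}\sum_a\xi_{i\omega_a}^{\otimes2}$. By the law of large numbers and the continuity of $\uW$, the average of $\uW(\tau_{i\omega}(x))$ over $(i,\omega)$ is arbitrarily close to $F_0$ when $\eta$ is small and then $q$ is large. Part (a) supplies a nearby admissible field for each value of $x$. Hence \eqref{e:prob} and \eqref{e:uWcont} give $\JM/|Q|\le F_0+o(1)$, and $J^*/\JM>\alpha$.

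\emph{Proof of (iv).} If $W$ is convex, take $s=0$ in \eqref{e:alpha}. Otherwise, choose $m$ at which $W$ exceeds its convex envelope, and an affine function $\Lambda$ that supports the envelope at $m$. By quadratic growth, there is a finitely valued $X$ with mean $m$ and $\Ex W(X)=\Lambda(m)$. This $X$ is not constant. The function
\[
s\mapsto\Ex W(X^{(s)})-\Ex W(X)=\Ex(W-\Lambda)(X^{(s)})
\]
is continuous and tends to infinity. It is positive for every $s\ge0$, because $W-\Lambda$ is nonnegative everywhere and positive near $m$. Hence $\alpha_*>1$.
\end{proof}

\begin{corollary}[Hardness of the HS model]\label{c:hs}
Let $E^-\prec E^+$ be isotropic. Then $\alpha_*>1$. On polygonal instances with a volume budget, it is NP-hard to approximate the optimal single-loadcase compliance of the continuum HS model of \cite{TSM} within any factor $\alpha\in[1,\alpha_*)$.
\end{corollary}

\begin{proof}
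Choose a hydrostatic strain $\varepsilon$ with $\langle(E^+-E^-)\varepsilon,\varepsilon\rangle=\lambda$. For $L\in G_\rho$,
\[
\langle L^{-1}\tau,\tau\rangle+\lambda\rho\ge2\langle\tau,\varepsilon\rangle-\langle L\varepsilon,\varepsilon\rangle+\lambda\rho\ge2\langle\tau,\varepsilon\rangle-\langle E^-\varepsilon,\varepsilon\rangle .
\]
The first inequality is strict unless $\tau=L\varepsilon$. By the HS bulk bound, the second is strict unless $\rho\in\{0,1\}$. Thus $W$ touches an affine minorant exactly at the two points $E^\pm\varepsilon$, and is not convex.

By \cite[Section~3.4.4]{TSM}, the optimal HS compliance $c(v)$ at volume budget $v$ equals the optimal homogenized compliance. Therefore $J^*=\min_v(c(v)+\lambda v)$. The function $c$ is nonincreasing. For a nonzero load, $J^*$ is bounded below by an inverse polynomial of the input size; see \eqref{e:load}. Hence $\alpha$-approximations of $c$ on a grid of polynomially many budgets give an $\alpha'$-approximation of $J^*$, for any fixed $\alpha'>\alpha$. Apply Theorem~\ref{t:main}(iii).
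\end{proof}

\subsection{Comparison with the Voigt Model}

We now take proportional isotropic phases, as in the numerical examples of \cite{TSM}.

\begin{theorem}[Strict improvement at finite contrast]\label{t:voigt}
Let $E^+$ be isotropic with planar bulk modulus $\kappa$, shear modulus $\mu$ and Poisson ratio $\nu=(\kappa-\mu)/(\kappa+\mu)$. Let $E^-=\delta E^+$ with $0<\delta<1$. Then $1<\alpha_*<\aV$. Moreover,
\begin{equation}\label{e:weak}
\alpha_*\le1+\frac{(1-2/\pi)^2(1-\delta)^2}{4\delta(\delta-2/\pi)}\quad\text{for }\delta>\frac2\pi,
\qquad
\limsup_{\delta\to1}\frac{\alpha_*-1}{\aV-1}\le\frac{2(1-2/\pi)}{1+|\nu|}.
\end{equation}
\end{theorem}

\begin{proof}
Corollary~\ref{c:hs} gives $\alpha_*>1$. Normalize $\lambda=1-\delta$. In this proof, inner products and norms on $\Sym$ are taken with respect to $S^+$.

\emph{Step 1: a radial majorant.} Consider the rank-two laminate with matrix $E^+$, equal lamination weights, and normals along the principal axes of $\tau$. By the lamination formula \cite{FMu,Allaire}, it multiplies the complementary energies of the hydrostatic and the deviatoric part of $\tau$ by
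\[
1+\frac{(1-\rho)(1-\delta)}{\delta+(1-\delta)(1-g')\rho},
\qquad\text{with }g'=\frac\kappa{\kappa+\mu}\text{ and }g'=\frac\mu{\kappa+\mu},\text{ respectively.}
\]
It is optimal when $\tau$ is purely hydrostatic or purely deviatoric; see \cite{AK1} and \cite[Section~3.7]{TSM}. The larger value of $g'$ is $g=(1+|\nu|)/2$. Minimization over $\rho$ gives $W(\tau)\le\Phi_g(|\tau|)$, with equality on a line through the origin, where
\[
\Phi_g(r)=\begin{cases}
r^2/\delta,&r\le\delta/r_g,\\
(2r_gr-gr^2-\delta)/(1-g),&\delta/r_g\le r\le r_g,\\
r^2+1-\delta,&r\ge r_g,
\end{cases}
\qquad r_g=\sqrt{1-g+g\delta}.
\]
The same computation with $g=0$ gives $\WV(\tau)=\Phi_0(|\tau|)$. Hence $\aV=\max\Phi_g/\Phi_0$. This quotient is $C^1$ and equals $1$ outside $(\delta,1)$. Its derivative is positive on $(\delta,\delta/r_g]$ and negative on $[r_g,1)$. All its maximizers therefore lie in $(\delta/r_g,r_g)$, where $\Phi_g''=-2g/(1-g)<0$.

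\emph{Step 2: strict inequality.} We claim that there is $\eta>0$ such that
\begin{equation}\label{e:claim}
W(\Ex X)\ge(\aV-\eta)\Ex W(X)\quad\Longrightarrow\quad
\Ex W(X^{(s)})\le(\aV-\eta s^2)\Ex W(X)\ \text{ for }0<s\le\eta .
\end{equation}
Otherwise, take counterexamples $X_n,s_n$ for $\eta=1/n$, with means $m_n$ and covariances $C_n$. In the chain
\[
W(m_n)\le\Phi_g(|m_n|)\le\aV\Phi_0(|m_n|)\le\aV\Ex W(X_n),
\]
the quotients of consecutive terms tend to $1$. Along a subsequence, $m_n\to m$ with $|m|\in(\delta/r_g,r_g)$.

Put $\hat m=m/|m|$ and $\Lambda(\tau)=2\langle\tau,\hat m\rangle-\delta$. Then $\Lambda\le\WV\le W$, and $\Ex(W-\Lambda)(X_n)\to0$. The zero set of $W-\Lambda$ is a compact subset of the segment $[\delta,1]\hat m$. It does not contain $m$, because $W(m)=\aV\Lambda(m)$. By quadratic growth, the distance from $X_n$ to this set tends to zero in mean square. Along a further subsequence, $C_n\to v\,\hat m\otimes\hat m$ with $v>0$. Taylor expansion of $\Phi_g(|\cdot|)$ at $m_n$ now gives
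\[
\Ex W(X_n^{(s_n)})\le\Phi_g(|m_n|)-\Big(\frac{gv}{1-g}-o(1)\Big)s_n^2 .
\]
Since $\Phi_g(|m_n|)\le\aV\Ex W(X_n)$ and $\Ex W(X_n)$ is bounded, this is a contradiction. So \eqref{e:claim} holds.

For every $X$, using the composite that is optimal at $\Ex X$ gives
\[
\Ex W(X^{(s)})\le W(\Ex X)+Cs^2\Ex W(X).
\]
Fix $s\in(0,\eta]$ with $Cs^2\le\eta/2$. Then $\Ex W(X^{(s)})\le(\aV-\min\{\eta s^2,\eta/2\})\Ex W(X)$ for all $X$. Thus $\alpha_*<\aV$.

\emph{Step 3: weak contrast.} Take $s^2=2/\pi$, the constant of \cite{Nesterov}, and let $\gamma$ be standard normal. The even function $h(a)=\sqrt{a^2+1}-\Ex|a+s\gamma|$ has
\[
h''(a)=(1+a^2)^{-3/2}-e^{-\pi a^2/4}.
\]
On $(0,\infty)$, this is first negative and then positive. Since $h'(0)=h'(\infty)=0$, we conclude that $h\le h(0)=1-2/\pi$.

Next write
\[
W_0(\tau)=\frac{1+\delta}{2\delta}|\tau|^2+\frac{1-\delta}2-\frac{1-\delta}{2\delta}\big||\tau|^2-\delta\big| .
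\]
For $X=m+\xi$ with $\Ex\xi=0$, put $T=\Ex|\xi|^2$, $a=|m|^2-\delta$ and $v=4\Ex\langle m,\xi\rangle^2\le4|m|^2T$. Then
\[
\Ex\big||X|^2-\delta\big|\le\sqrt{a^2+v}+T,\qquad
\Ex\big||X^{(s)}|^2-\delta\big|\ge\Ex|a+s\sqrt v\,\gamma|-s^2T .
\]
For $\delta>s^2$, the bound on $h$ therefore gives
\[
\Ex W_0(X^{(s)})-\Ex W_0(X)\le-\frac{\delta-s^2}{\delta}\,T+\frac{(1-\delta)(1-2/\pi)}{\delta}|m|\sqrt T
\le\frac{(1-2/\pi)^2(1-\delta)^2}{4\delta(\delta-s^2)}|m|^2 .
\]
Since $|m|^2\le\Ex W_0(X)$ and $W\le W_0$, Lemma~\ref{l:fam} yields the first bound in \eqref{e:weak}. Finally,
\[
\aV\ge\frac{\Phi_g(\sqrt\delta)}{\Phi_0(\sqrt\delta)}=1+\frac g4(1-\delta)^2+O\big((1-\delta)^3\big),
\]
which gives the second.
\end{proof}

\section{Conclusions}\label{s:concl}

For one loadcase and a weighted volume objective, the energy-bound hierarchy of \cite{TSM} admits a further convex level between the Voigt and HS models. This level uses correlations of the stress between different points, so the pointwise convex-hull identity does not exclude it. Its worst-case ratio is $\alpha_*$. For proportional isotropic phases, this is strictly better than the Voigt ratio at every finite contrast.

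In the worst case, no efficient method improves on this level. Unless $\mathrm P=\mathrm{NP}$, no lower bound computable in polynomial time has a smaller ratio, whether it comes from a convex model or not. The obstruction lies in the geometry of the design domain, and it is present even when the optimal microstructures are known in closed form.

The hard domains have many holes and thin necks, so the result is compatible with the small gaps observed on standard benchmarks. We have not evaluated $\alpha_*$ in closed form, and the exponent in the running time of our algorithm grows rapidly with the accuracy. For a fixed volume budget we have proved hardness only. The exact threshold in that formulation, for several loadcases, and in three dimensions is not determined here.

\appendix
\section{Polynomial-Time Implementation}\label{s:app}

We prove Theorem~\ref{t:main}(ii) by discretizing the second-moment model. Here $P$ denotes positive quantities bounded by a polynomial in the unary size of the instance. Edge lengths, interior and exterior angles, and distances between nonadjacent edges are at least $1/P$. Testing equilibrium with a bump function at the midpoint of an edge gives
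\begin{equation}\label{e:load}
\|f\|_\infty\le P\|\sigma\|\quad\text{for all }\sigma\in\Sad,\qquad\text{and hence}\quad\|f\|_\infty^2\le PJ^* .
\end{equation}

\begin{lemma}[Smoothing of displacements]\label{l:smooth}
Let $u\in\mathcal U_0$ with $\|e(u)\|=1$, and let $0<t\le1/P$. Then $\|u\|_{H^1}\le P$. Moreover, there is a displacement $v$, smooth within distance $t/P$ of $\overline\Omega$ and zero within distance $t/P$ of $\Gamma_{\mathrm D}$, such that
\[
\|e(v)\|\le2,\qquad\|v\|_{H^1}\le P,\qquad\|v-u\|\le Pt,\qquad\|v\|_{C^2}\le Pt^{-2}.
\]
\end{lemma}

\begin{proof}
Triangulate $\Omega$ using its vertices. Each triangle is the image of a reference triangle under an affine map whose linear part $T$ satisfies $|T|+|T^{-1}|\le P$. The substitution $u\mapsto T^{\mathsf T}u(T\cdot)$ shows that its Korn and trace constants are at most $P$. Compare the approximating rigid motions across common edges, along chains of triangles starting at a clamped edge. The errors add, so $\|u\|_{H^1}\le P$.

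Let $\Omega'$ be the union of $\Omega$ and a $1/P$-neighborhood of $\Gamma_{\mathrm D}$. Since $\Gamma_{\mathrm D}$ consists of entire boundary components, the extension of $u$ by zero belongs to $H^1(\Omega')$. Combine the inner normals of the edges and the inner bisectors at the vertices by a partition of unity, and reverse the sign near $\Gamma_{\mathrm D}$. This gives a smooth field $\Theta$ with $\|\Theta\|_{C^2}\le P$, and a number $P_0\le P$, with the following property. For $|\xi|\le2$ and $0<t\le1/P$, the map
\[
\Psi_\xi(x)=x+t\Theta(x)+t\xi/P_0
\]
sends $\overline\Omega$ into $\Omega'$ and sends $\Gamma_{\mathrm D}$ outside $\overline\Omega$. Its derivative is $I+O(Pt)$. Hence $\|e(u\circ\Psi_\xi)\|\le1+Pt$ and $\|u\circ\Psi_\xi-u\|\le Pt$.

Let $v$ be the average of $u\circ\Psi_\xi$ against a smooth probability density supported in $|\xi|\le1$. Then $v$ is a mollification of $u$ at scale $t/P_0$, composed with $\Psi_0$. The stated properties follow.
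\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
We may assume $f\ne0$. Fix a small rational $\epsilon>0$, and take $D$ and $C_\epsilon$ from Lemma~\ref{l:qc} for axis-parallel squares.

\emph{Step 1: finitely many composites.} Near the origin, $W(\tau)=\langle S^-\tau,\tau\rangle$, because $L^{-1}\succeq S^--C\rho I$ for $L\in G_\rho$. Take a finite net of the pairs $(L^{-1},\lambda\rho)$ that includes $(S^-,0)$, and round it upwards to rational data $(S_p,\lambda_p)$, keeping the zero price. For a sufficiently fine net,
\[
W\le\widetilde W:=\min_p\big(\langle S_p\,\cdot,\cdot\rangle+\lambda_p\big)\le(1+\epsilon)W .
\]
This list is independent of the instance and is built into the algorithm.

\emph{Step 2: finite-dimensional stress spaces.} Let $k_0$ be a large integer depending on $\epsilon$. Let $1/h_1$ be a sufficiently large, polynomially bounded integer, and put $h_{k+1}=h_k^{14}$ for $1\le k\le k_0$. Let $\mathcal S_k$ consist of the stress fields that are constant on each square of the grid of size $h_k$ contained in $\Omega$, and vanish elsewhere. These spaces are nested and have polynomial dimension.

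For $\tau\in\mathcal S_k$, put $R_\tau(u)=\int_\Omega\langle\tau,e(u)\rangle-\ell(u)$. Then
\[
\dist(\tau,\Sad)=\sup\{R_\tau(u):u\in\mathcal U_0,\ \|e(u)\|\le1\}.
\]
Let $d_k(\tau)$ be the same supremum over the continuous piecewise bilinear displacements on the grid of size $h_{k+1}$ that vanish on the squares meeting $\Gamma_{\mathrm D}$. The function $d_k^2$ is a convex quadratic with rational coefficients, computable in polynomial time.

Apply Lemma~\ref{l:smooth} with $t=h_k^3$. Integration by parts on each square and the multiplicative trace inequality give
\begin{equation}\label{e:res}
|R_\tau(u-v)|\le Ph_k^{-1}t^{1/2}(\|\tau\|+\|f\|_\infty)=Ph_k^{1/2}(\|\tau\|+\|f\|_\infty).
\end{equation}
The nodal interpolant of $v$ differs from $v$ by at most $Ph_k^8$ in $W^{1,\infty}$. Therefore
\begin{equation}\label{e:dk}
d_k(\tau)\le\dist(\tau,\Sad)\le3d_k(\tau)+Ph_k^{1/2}(\|\tau\|+\|f\|_\infty).
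\end{equation}

Consider the minimization of $\int_\Omega\widetilde W(\tau)+\epsilon^{-4}d_k(\tau)^2$ over $\mathcal S_k$, and relax it as in \eqref{e:model}. That is, replace $(1,\tau)^{\otimes2}$ by a positive semidefinite matrix with corner entry $1$. On each square, split its $4\times4$ submatrix into positive semidefinite blocks $Z_p$, one for each pair $(S_p,\lambda_p)$. The penalty becomes a linear term. Let $L_k$ be the value of this semidefinite program.

The program is strictly feasible after one block per square is eliminated, and coercivity gives an explicit bound on its solutions. The ellipsoid method \cite{GLS} computes $L_k$ to any inverse polynomial accuracy in polynomial time.

\emph{Step 3: an upper bound on $\min_kL_k$.} Let $\sigma$ be the minimizer in (F1), and let $\sigma_k$ be its orthogonal projection onto $\mathcal S_k$. The increments are orthogonal, so some $k\le k_0$ satisfies $\|\sigma_{k+1}-\sigma_k\|^2\le\|\sigma\|^2/k_0$.

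On each square $Q\subset\Omega$ of the grid of size $h_k$, the field $\sigma-\sigma_{k+1}$ has mean zero on all subsquares of size $h_{k+1}$. Hence $\|\Pi_D(\sigma-\sigma_{k+1})\|_{L^2(Q)}\le C_Dh_k\|\sigma\|_{L^2(Q)}$. Lemma~\ref{l:qc} gives
\[
\int_\Omega W(\sigma_k)\le J^*+\big(\epsilon+2C_\epsilon/k_0+2C_\epsilon C_D^2h_k^2\big)\|\sigma\|^2 .
\]
For $v$ as in Step 2,
\[
R_{\sigma_k}(v)=\int_\Omega\langle\sigma_k-\sigma,e(v)\rangle\le2\|\sigma_k-\sigma_{k+1}\|+Ph_{k+1}^{1/2}\|v\|_{C^2}\|\sigma\| .
\]
Here we used that $\sigma-\sigma_{k+1}$ has mean zero on the interior squares of the finer grid, and that the rest of $\Omega$ has area at most $Ph_{k+1}$. With \eqref{e:res} and \eqref{e:load}, this yields
\[
d_k(\sigma_k)\le\big(2k_0^{-1/2}+Ph_k^{1/2}\big)\|\sigma\| .
\]
Since $\|\sigma\|^2\le CJ^*$, the choice of $k_0$ and $h_1$ ensures $\min_kL_k\le(1+C\epsilon)J^*$.

\emph{Step 4: a lower bound on every $L_k$.} Take a feasible point of the $k$-th program with cost $L$. As in Proposition~\ref{p:round}, after an arbitrarily small perturbation it gives random stresses $X_x$ with $\int_\Omega\Ex W(X_x)\le L$. It also gives Gaussian fields $\tau_s=m+s\xi\in\mathcal S_k$ such that $\tau_s(x)$ has the law of $X_x^{(s)}$ and $\Ex d_k(\tau_1)^2\le\epsilon^4L$.

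There is $s\le1/\epsilon$ with
\[
\Ex\int_\Omega W(\tau_s)\le(1+C\epsilon)\alpha_*L .
\]
Indeed, by \eqref{e:alpha} some $s\ge0$ gives the bound $(1+\epsilon)\alpha_*L$. If this $s$ exceeds $1/\epsilon$, then coercivity implies $\Ex\|\xi\|^2\le C\epsilon^2L$. In that case $s=0$ works, by \eqref{e:growth}.

For such $s$, we have $\Ex d_k(\tau_s)^2\le\epsilon^2L$ and $\Ex\|\tau_s\|^2\le CL$. Project $\tau_s$ onto $\Sad$. By (F1), \eqref{e:growth}, \eqref{e:dk} and \eqref{e:load},
\[
J^*\le(1+C\epsilon)\alpha_*L+C\epsilon^{-1}\big(\epsilon^2L+Ph_k(L+J^*)\big).
\]
We may assume $Ph_1\le\epsilon^2$. It follows that $J^*\le(1+C\epsilon)\alpha_*L_k$ for every $k$.

Steps 3 and 4 show that $(1-C\epsilon)\min_kL_k$ approximates $J^*$ within a factor $(1+C'\epsilon)\alpha_*$. Since $\epsilon$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
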